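# A Sharp Observation-Rate Exponent for Clustering Many Random Subspaces: A Polynomial-Time Algorithm and a Matching Low Coordinate Degree Bound

Claude

*Autonomous unpublished manuscript*

This paper studies how many entries must be observed to cluster points from many random subspaces efficiently. Let $N$ points in $\mathbb R^n$, with $n$ polynomial in $N$, lie on $N^{1-\kappa}$ random subspaces of a fixed dimension $d\ge2$. Each entry is observed with probability $\rho$, and we write $\rho^2n=N^{-\varepsilon}$. Without noise, the critical exponent is
$$\varepsilon^*=\max\Big\{2\kappa-1,\ \frac{(1-\sqrt{1-\kappa})^2}{d-1}\Big\}.$$
For $\varepsilon<\varepsilon^*$ and $n\ge N$, a polynomial-time algorithm recovers the clusters exactly. For $\varepsilon>\varepsilon^*$, $n\ge N^4$ and uniformly distributed points, all estimators of coordinate degree at most $c\log N$ fail, although exhaustive search succeeds whenever $\varepsilon<\kappa$. This lower bound concerns a restricted class of estimators, not all polynomial-time algorithms. We also find the exponent under polynomially small noise.

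The results are stated in Sect. 1. Sect. 2 derives them from a sequence of lemmas, which are proved in Sect. 3. We close with open questions in Sect. 4.

## 1 Main Results About the Observation Rate

Guarantees for sparse subspace clustering with corrupted data rest on estimating inner products between columns [WX16, CJW17]. Shi and Iyengar [SI20, Ch. 9], reporting joint work with Y. Wang, show that CoCoSSC makes no false links between random subspaces at $\rho\gtrsim n^{-2/5}$, up to logarithms and factors in $d$. They ask for $n^{-1/2}$ and suggest that this rate is optimal, because below it individual inner products cannot be estimated. We work entirely below that rate, where most pairs of columns have no observed row in common.

### 1.1 The Random Model with Many Subspaces

**Definition 1.1 (Model)** Fix an integer $d\ge2$ and constants $\kappa\in(0,1)$, $\varepsilon>0$, $s\in[0,\infty]$. Let $N\to\infty$ with $N\le n\le N^{O(1)}$, and put
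$$L=\lceil N^{1-\kappa}\rceil,\qquad K=N/L,\qquad \sigma=N^{-s},\qquad \rho^2n=N^{-\varepsilon}.$$
The labels $\ell_1,\dots,\ell_N$ are independent and uniform on $[L]$. Given the labels, the vectors $\alpha_i\sim P_{\ell_i}$ are independent. Each $P_\ell$ is an unknown law on the unit sphere of $\mathbb R^d$ whose density, relative to the uniform law, lies between two fixed positive constants. The complete data are
$$Y_{ai}=(U_{\ell_i}\alpha_i)_a+\sigma Z_{ai},\qquad a\in[n],\ i\in[N],$$
where $U_1,\dots,U_L\in\mathbb R^{n\times d}$ and $Z$ have independent $N(0,1)$ entries. Each entry of $Y$ is observed independently with probability $\rho$.

*Remark 1.1* After division by $\sqrt n$, this is the fully random model of [SC12] with the non-uniform coefficients of [SI20]. The one difference is that each subspace carries a Gaussian basis in place of an exactly orthonormal one. The case $s=\infty$ is noiseless.

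**Definition 1.2 (Critical Exponent)** Let
$$g(\eta)=\frac{\eta\,(\kappa-(d-1)\eta)}{1-\kappa+(d-1)\eta},\qquad \varepsilon^*=\max\Big\{2\kappa-1,\ \max_{0\le\eta\le s}g(\eta)\Big\}.$$

The function $g$ is largest when $(d-1)\eta=\sqrt{1-\kappa}-(1-\kappa)$. This gives the noiseless formula in the opening paragraph. In all cases $0\le\varepsilon^*<\kappa$.

**Theorem 1.1 (Polynomial-Time Clustering)** *In the model of Definition 1.1, suppose $s>0$ and $\varepsilon<\varepsilon^*$. There is an algorithm, depending on $(d,\kappa,s,\varepsilon)$, that runs in time $(nN)^{O(1)}$ and returns the true partition with probability at least $1-N^{-1+o(1)}$.*

*Remark 1.2* The term $g(\eta)$ comes from near-duplicates. Each point has about $KN^{-(d-1)\eta}$ members of its own cluster within distance $N^{-\eta}$. Two such columns agree to about that precision in every shared row, whereas unrelated columns do so with probability about $N^{-\eta}$. The algorithm looks for dense patterns of these agreements.

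Nearby columns were used for matrix completion in [EBN12], with many more than $n$ points per subspace. For one fixed $\eta$, the inequality $\varepsilon<g(\eta)$ is the log-density condition of [BCC+10], and searching for patterns follows work on block models with many communities [CMSW25, CGV25]. A subspace offers all resolutions $\eta$ at once. The main work below is to show that, within the class defined next, neither combining resolutions nor using other functions of the entries improves the exponent.

### 1.2 Estimators of Low Coordinate Degree

Low-degree polynomials are the usual model of efficient estimation [SW22]. They can miss algorithms that exploit near-exact relations [JV26], and ours is of that kind. We therefore use the larger class of [Hop18, Kun24].

**Definition 1.3 (Coordinate Degree)** An estimator has *coordinate degree at most $D$* if it is a sum of arbitrary square-integrable functions, each depending on at most $D$ positions of the data matrix. At each position, a function sees either the value or the fact that it is missing. For $x=\mathbf 1\{\ell_1=\ell_2\}$, let
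$$\mathrm{Gain}_D=\mathrm{Var}(x)-\inf_{\hat x}\mathbb E(\hat x-x)^2,$$
where the infimum runs over these estimators.

Perfect clustering corresponds to a gain of about $K/N$. Finding just one true partner for each point corresponds to a gain of order $1/N$. The latter is the least that the subspace detection property of [WX16] requires.

**Theorem 1.2 (The Matching Threshold)** *In the model of Definition 1.1, suppose $n\ge N^4$ and every $P_\ell$ is uniform.*

*(a) If $\varepsilon>\varepsilon^*$, there is $c>0$ such that $\mathrm{Gain}_D=o(1/N)$ for all $D\le c\log N$.*

*(b) If $s>0$ and $\varepsilon<\varepsilon^*$, there are constants $D$ and $c>0$ such that $\mathrm{Gain}_D\ge N^{-1+c}$ for large $N$.*

A standard argument shows that the obstacle in part (a) is not a lack of information.

**Proposition 1.1** *Under the assumptions of Theorem 1.2, if $\varepsilon<\kappa$, then with probability tending to one exhaustive search finds a partition that errs on only $o(NK)$ pairs.*

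**Corollary 1.1** *If $s>0$, then for every $\kappa\in(0,1)$ exact clustering is possible in polynomial time at a rate polynomially smaller than $n^{-1/2}$. If $\sigma=1$ and $\kappa\le1/2$, then under the assumptions of Theorem 1.2 the conclusion of part (a) holds at every such rate.*

Indeed, $\varepsilon^*>0$ in the first case and $\varepsilon^*=0$ in the second.

*Remark 1.3* The closest earlier result is due to Even [Eve26], who builds on [EGV25]. For Gaussian mixtures with missing entries, he finds the low-degree polynomial threshold $\rho\approx\min\{n^{-1/2},L/\sqrt{nN}\}$. In our notation this is the exponent $\max\{0,2\kappa-1\}$, and his lower bound also covers noiseless centers with entries $\pm1$. Theorem 1.1 shows that noiseless random subspaces can be clustered polynomially below this rate whenever $\kappa\le1/2$, and somewhat beyond. For $d=2$ the range is $\kappa<5/9$. There is no conflict, since an agreement between two signs carries only one bit.

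## 2 Proofs

Throughout, $N$ is large and $C$ denotes constants that depend only on the fixed parameters. We identify a multigraph with its edge set, and write $\operatorname{rk}F$ for the size of a spanning forest of $F$. Rank is submodular. Kruskal's greedy procedure gives the following fact.

**(K)** For nested edge sets $F_1\supseteq F_2\supseteq\cdots$ in a multigraph, there is a spanning forest $T$ with $|T\cap F_m|=\operatorname{rk}F_m$ for all $m$.

### 2.1 Two Tests and One Pattern

Assume $s>0$ and $\varepsilon<\varepsilon^*$. We apply one of two tests to a pair of entries $y,y'$ in the same row.

- **Coincidence test**, used if $\varepsilon<g(\eta)$ for some $\eta\in(0,s]$. Put $\delta=N^{-\eta}$ and $(\kappa_0,t,\beta)=(\kappa-(d-1)\eta,\,0,\,\eta)$. The pair passes if $|y-y'|\le\delta\log^2N$.
- **Exceedance test**, used otherwise, in which case $\varepsilon<2\kappa-1$. Put $\delta=\log^{-2}N$ and $(\kappa_0,t,\beta)=(\kappa,\,1-\kappa,\,1-\kappa)$. The pair passes if $\min\{y,y'\}\ge\sqrt{2t\log N}$.

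In both cases $0<\kappa_0<1$, $t\le\beta$, $\sigma\le\delta$, $K\delta^{d-1}=N^{\kappa_0-o(1)}$, and
$$1\le\frac{1-\kappa_0}{\beta}<\frac{\kappa_0}{\varepsilon+t}.\tag{1}$$
In a graph with two roots, let $v(F)$ be the number of non-root vertices touched by $F$. Put $\varphi(F)=\beta|F|-(1-\kappa_0)\operatorname{rk}F$.

**Lemma 2.1 (The Pattern)** *There are $b\in(\varepsilon+t,\kappa_0)$ and a fixed connected graph $J$ with two roots such that:*

1. *$\kappa_0v(F)>b|F|$ for every nonempty $F\subseteq J$;*
2. *$v(J)-(b+\beta)|J|+\varphi(F)\le-3$ for every $F\subseteq J$ that does not connect the roots;*
3. *$J$ is a union of subgraphs $J_0$ that satisfy $\varphi(F)\le\varphi(J_0)$ for all $F\subseteq J_0$.*

**The algorithm.** First discard observed entries independently, so that the new rate satisfies $\rho^2n=N^{t-b}$. A *copy of $J$ at $(i,i')$* assigns distinct columns to the vertices of $J$, with the roots sent to $i$ and $i'$, and assigns distinct rows to its edges. For each edge, the two corresponding entries must be observed and must pass the test. Link $i$ and $i'$ if such a copy exists, and return the connected components. Since $J$ is fixed, this takes polynomial time.

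**Lemma 2.2 (Passing Probability)** *Let $G$ be a multigraph of bounded size on distinct columns, with distinct rows assigned to its edges. The probability that all its edges pass the test in the complete matrix $Y$ is at most*
$$\max_{F\subseteq G}N^{-(t+\beta)|G|+\varphi(F)+o(1)}.$$
*The probability that, in addition, two given vertices have different labels obeys the same bound with $F$ restricted to sets that do not connect them.*

**Lemma 2.3 (Nearby Points Are Linked)** *With probability $1-N^{-\omega(1)}$, all pairs with $\ell_i=\ell_{i'}$ and $\|\alpha_i-\alpha_{i'}\|\le\delta$ are linked, and these pairs connect every cluster.*

*Proof of Theorem 1.1* By Lemmas 2.2 and 2.1(2), the expected number of copies whose roots have different labels is at most
$$N^{2+v(J)}(n\rho^2)^{|J|}\max_FN^{-(t+\beta)|J|+\varphi(F)+o(1)}\le N^{-1+o(1)}.$$
So there are no false links with the stated probability, and Lemma 2.3 completes the proof. □

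### 2.2 An Inequality for Erased Data

Our lower bound must hold without additive noise, so we use the randomness of the missing entries instead. The next lemma applies to any model with erasures. It follows the principle of [SoW25] of expanding in underlying independent variables.

**Lemma 2.4 (Erasure Inequality)** *Let $x$ be bounded and let $Y$ be any finite family of random variables. Reveal each member of $Y$ with probability $\rho\in(0,1)$, independently of everything else. For a set $H$ of positions, put*
$$\Delta_H=\sum_{F\subseteq H}(-1)^{|H\setminus F|}\,\mathbb E[x\mid Y_F].$$
*Then*
$$\mathrm{Gain}_D\le\sum_{1\le|H|\le D}\Big(\frac{\rho}{1-\rho}\Big)^{|H|}\mathbb E\Delta_H^2.$$

For the rest of Sect. 2, the $P_\ell$ are uniform and all entries are divided by $\sqrt{1+\sigma^2}$. View a set $H$ of positions as a bipartite graph on the rows and columns that it meets. Call $H$ *relevant* if it is connected, meets columns 1 and 2, and has at least two positions in each of its rows.

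**Lemma 2.5** *If $H$ is nonempty and not relevant, then $\Delta_H=0$.*

### 2.3 Posterior Probabilities on a Small Set of Entries

Fix a relevant $H$ with $k=|H|\le\log N$. Let $V$ be its set of columns, and put $v=|V|$ and $\tau=\log^3N$.

A row with exactly two positions is an *edge* between the two columns. Let $E$ be the multigraph of edges, and let $y_f\in\mathbb R^2$ hold the two entries of the edge $f$. A row $a$ with $k_a\ge3$ positions is *heavy*, and we put $k^\circ=\sum_{a\text{ heavy}}(k_a-1)$. A set $F\subseteq H$ is *whole* if it contains both or neither of the positions of each edge.

For a partition $\pi$ of $V$, let $M(\pi)$ be the set of edges inside its blocks. Let $\Pi$ be the partition of $V$ by labels, and put $M=M(\Pi)$. The first step exploits the cancellation in $\Delta_H$.

**Lemma 2.6 (Covering)** *Almost surely,*
$$|\Delta_H|\le2^k\Big(e^{-\tau}+\sum\prod_{i=1}^q\tau\,\mathbb P(M=M_i\mid Y_{F_i})\Big).$$
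*The sum is over lists $(M_i,F_i)_{i\le q}$ with $0\le q\le|E|$, all $F_i$ whole, and $\bigcup_iM_i=E$. There are at most $2^{2k^2}$ such lists.*

Let $Q$ be the standard Gaussian law on $\mathbb R^2$. Let $\Lambda_r$ be the density, relative to $Q$, of a pair of standard Gaussians with correlation $r$. For an edge $f$ between $i$ and $i'$, put $r_f=\langle\alpha_i,\alpha_{i'}\rangle/(1+\sigma^2)$. Given the labels and coefficients, the rows are independent. The pair $y_f$ then has law $\Lambda_{r_f}Q$ if $f\in M$, and law $Q$ otherwise.

Define the *scale* $j(r)$ as the least integer $j\ge0$ with $\sqrt{1-r^2}>2^{-j-2}$. If the coefficient vector at one end of $f$ is uniform and the other is fixed, the volume of a spherical cap gives
$$\mathbb P(j(r_f)\ge j)\le C2^{-(d-1)j}.\tag{2}$$

**Lemma 2.7 (Envelope)** *Let $j_*=\lfloor\min\{4\tau,s\log_2N\}\rfloor$. There are a set $\mathcal G\subset\mathbb R^2$ and nonnegative functions $\lambda_0,\dots,\lambda_{j_*}$ such that:*

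1. *$\mathbb P(y_f\notin\mathcal G)\le Ce^{-\tau/2}$;*
2. *$\max\{1,\Lambda_r(y)\}\le\sum_{j\le j_*}\lambda_j(y)\mathbf 1\{j(r)\ge j\}$ whenever $y\in\mathcal G$, $|r|<1$ and $|r|\le1/(1+\sigma^2)$;*
3. *$\int\lambda_j\,dQ\le C\tau$ and $\int\lambda_j\lambda_{j'}\,dQ\le C\tau2^{\min\{j,j'\}}$.*

Let $\mathcal E$ be the event that $y_f\in\mathcal G$ for all $f\in E$. For a multigraph $\Gamma$ with edges from $E$, loops allowed, define
$$A_\Gamma=L^{-\operatorname{rk}\Gamma}\sum_{\mathbf j\in\{0,\dots,j_*\}^\Gamma}\ \prod_{m\ge1}2^{-(d-1)\operatorname{rk}\{f:\,j_f\ge m\}}\prod_{f\in\Gamma}\lambda_{j_f}(y_f),\qquad A^*_\Gamma=\min_{B\subseteq\Gamma}A_{\Gamma/B}.$$
Here $\Gamma/B$ is obtained by contracting the edges of $B$, and $A_\emptyset=1$.

**Lemma 2.8 (Splitting)** *Let $S,S'\subseteq E$ be disjoint. Let $\Gamma$ be the multigraph with edge set $S$ obtained after contracting $S'$ and identifying the columns of each heavy row. For every whole $F$, on $\mathcal E$,*
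$$\mathbb P(S\subseteq M\subseteq S\cup S'\mid Y_F)\le C^kA_\Gamma.$$
*If $S'=\emptyset$, then the law of $(y_f)_{f\in E}$ restricted to $\{M=S\}\cap\mathcal E$ has density at most $C^kA_\Gamma$ relative to $Q^E$.*

The critical exponent enters through the following estimate.

**Lemma 2.9 (All Scales at Once)** *For every such multigraph $\Gamma$,*
$$\int A_\Gamma A^*_\Gamma\,dQ^\Gamma\le\tau^{C|\Gamma|}N^{\varepsilon^*|\Gamma|-\operatorname{rk}\Gamma}.$$

### 2.4 Bounding the Gain

**Proposition 2.1** *For every relevant $H$ with $k\le\log N$,*
$$\mathbb E\Delta_H^2\le(2^k\log N)^{Ck}\,N^{\varepsilon^*|E|+k^\circ-(v-1)}.$$

*Proof* Fix a list from Lemma 2.6 and put $p_i=\mathbb P(M=M_i\mid Y_{F_i})$. For $M_0\subseteq E$, put $p_0=\mathbb P(M=M_0\mid Y_H)$. Since $\sum_{M_0}p_0^2\ge2^{-k}$, conditioning on $Y_H$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{i\ge1}p_i^2\Big]\le2^k\sum_{M_0}\mathbb E\Big[\mathbf 1_{\mathcal E}\mathbf 1\{M=M_0\}\,p_0\prod_{i\ge1}p_i^2\Big].\tag{3}$$

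Fix $M_0$. The sets $E_i=M_i\setminus(M_0\cup\dots\cup M_{i-1})$, for $0\le i\le q$, partition $E$. Let $\Gamma_i$ have edge set $E_i$, with the heavy rows and $E_0,\dots,E_{i-1}$ contracted. The ranks telescope and $H$ is connected, so
$$\sum_i\operatorname{rk}\Gamma_i\ge v-1-k^\circ.$$

For $B\subseteq E_i$, apply Lemma 2.8 with $S=E_i\setminus B$ and $S'=E_0\cup\dots\cup E_{i-1}\cup B$. Minimizing over $B$ gives $p_i\le C^kA^*_{\Gamma_i}\le C^kA_{\Gamma_i}$ on $\mathcal E$. The second part of that lemma bounds the density on $\{M=M_0\}\cap\mathcal E$ by $C^kA_{\Gamma_0}$. The $E_i$ are disjoint, so the last expectation in (3) is at most
$$C^{k^2}\prod_{i=0}^q\int A_{\Gamma_i}A^*_{\Gamma_i}\,dQ^{E_i}\le C^{k^2}\tau^{Ck}N^{\varepsilon^*|E|+k^\circ-(v-1)},$$
by Lemma 2.9.

Now square the bound of Lemma 2.6 and apply Cauchy–Schwarz over the lists. Off $\mathcal E$, use $|\Delta_H|\le2^k$. The remaining terms total at most $C^ke^{-\tau/2}\le N^{-k}$, which the stated bound absorbs. □

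*Proof of Theorem 1.2(a)* Relevant sets of size $k$ have at most $k^{2k}$ shapes, with columns 1 and 2 marked. A shape has at most $N^{v-2}$ placements of its columns and at most $n$ placements of each row. By Proposition 2.1, one shape contributes to the sum in Lemma 2.4 at most
$$(2^k\log N)^{Ck}\,N^{-1}\,(n\rho^2N^{\varepsilon^*})^{|E|}\prod_{a\text{ heavy}}n\rho^{k_a}N^{k_a-1}.$$
Each edge gives a factor $N^{-(\varepsilon-\varepsilon^*)}$. Since $n\ge N^4$, we have $\rho\le N^{-2-\varepsilon/2}$. So a heavy row gives at most $N^{3-k_a-\varepsilon k_a/2}\le N^{-\varepsilon k_a/2}$. Therefore
$$\mathrm{Gain}_D\le\frac1N\sum_{k=2}^D\Big[k^2(2^k\log N)^CN^{-(\varepsilon-\varepsilon^*)/2}\Big]^k.$$
For $D\le c\log N$ with $c$ small, the bracket is at most $N^{-(\varepsilon-\varepsilon^*)/4}$. □

## 3 Technical Details

*Proof of Lemma 2.1* Choose a large prime $c_0$ and an integer $e_0$ not divisible by it, such that $\gamma=e_0/c_0$ lies strictly between the two ratios in (1).

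Ruciński and Vince [RV86] proved that, whenever $c_0\le e_0\le\binom{c_0+1}2$, there is a *strongly balanced* graph $J_0$ with $c_0+1$ vertices and $e_0$ edges. This means that every subgraph with $u\ge2$ vertices has at most $\gamma(u-1)$ edges. Hence $|F|\le\gamma\operatorname{rk}F$ for all $F\subseteq J_0$, and $J_0$ is connected. Because $e_0$ and $c_0$ are coprime, a nonempty proper subset satisfies $|F|\le\gamma\operatorname{rk}F-1/c_0$.

Choose $b\in(\varepsilon+t,\kappa_0/\gamma)$ so close to $\kappa_0/\gamma$ that
$$0<\zeta:=\kappa_0c_0-be_0<\min\{b/c_0,\ (1-\kappa_0)/2\}.$$
Then $\kappa_0\operatorname{rk}F-b|F|\ge\zeta$ for every nonempty $F\subseteq J_0$.

Take $m_1$ with $\kappa_0<m_1\zeta\le\kappa_0+\zeta$. Mark two distinct vertices of $J_0$, and join $m_1$ copies in series at these vertices. Call the resulting chain $J_1$, and take its two ends as roots. Let $J$ consist of $\lceil6/(1-\kappa_0)\rceil$ copies of $J_1$ that share only the roots. Within a chain, rank is additive over the copies of $J_0$.

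(1) Both sides are additive over chains, so take $F\subseteq J_1$. If $F$ does not connect the roots, then $v(F)\ge\operatorname{rk}F$, and so $\kappa_0v(F)-b|F|\ge\zeta$. If it does, then $v(F)\ge\operatorname{rk}F-1$ and $F$ meets every copy of $J_0$. The difference is then at least $m_1\zeta-\kappa_0>0$.

(2) A set that does not connect the roots has no cycle through two chains, so its rank is additive over chains. Within one chain, put $u=m_1c_0-\operatorname{rk}F$. Then $|J_1\setminus F|\ge\gamma u$ and $v(J_1)=m_1c_0-1$. The chain therefore contributes at most
$$m_1\zeta-1-(\beta\gamma-1+\kappa_0)u\le-(1-\kappa_0)/2.$$
Summing over the chains proves the claim.

(3) For $F\subseteq J_0$, we have $\varphi(J_0)-\varphi(F)\ge(\beta\gamma-1+\kappa_0)(c_0-\operatorname{rk}F)\ge0$. □

*Proof of Lemma 2.2* Given the labels and coefficients, the edges pass independently.

For the exceedance test, let $F$ be the set of edges whose ends have equal labels. A given $F$ occurs with probability at most $L^{-\operatorname{rk}F}$. An edge of $F$ passes with probability at most $N^{-t+o(1)}$, and any other edge with probability at most $N^{-2t+o(1)}$. This is the stated bound.

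For the coincidence test, let $\bar j=\lceil\eta\log_2N\rceil$. For an edge $f$ between $i$ and $i'$, let $j_f$ be the largest $j\in\{1,\dots,\bar j\}$ such that $\ell_i=\ell_{i'}$ and $\|\alpha_i-\alpha_{i'}\|\le2^{-j}$. Put $j_f=0$ if there is none. If $j_f<\bar j$, the difference of the two entries is Gaussian with standard deviation at least $2^{-j_f-1}$. In all cases, therefore, $f$ passes with probability at most $2^{j_f+1}\delta\log^2N$.

Fix the vector $\mathbf j$, which has $N^{o(1)}$ possible values, and let $F_m=\{f:j_f\ge m\}$. Take a forest of $F_1$ from (K) and remove its leaves one at a time. This shows that $\mathbf j$ occurs with probability at most $CL^{-\operatorname{rk}F_1}\prod_m2^{-(d-1)\operatorname{rk}F_m}$. Its contribution is thus at most
$$N^{o(1)}\delta^{|G|}L^{-\operatorname{rk}F_1}\prod_{m=1}^{\bar j}2^{|F_m|-(d-1)\operatorname{rk}F_m}.$$
Let $F$ be the $F_m$ with the largest factor in the product. Since $\operatorname{rk}F\le\operatorname{rk}F_1$, the contribution is at most $N^{-\eta|G|+\varphi(F)+o(1)}$.

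For both tests, $F$ joins only vertices with equal labels. This gives the second claim. □

*Proof of Lemma 2.3* By Chernoff bounds, a net on the sphere and Gaussian tails, the following hold with probability $1-N^{-\omega(1)}$:

- Every ball of radius $\delta/4$ centered on the sphere contains at least $N^{\kappa_0-o(1)}$ coefficient vectors from each cluster.
- All rows of all $U_\ell$, and all entries of $Z$, have norm at most $\log N$.
- For the exceedance test, each column $i$ has at least $nN^{-t-o(1)}$ rows with $(U_{\ell_i}\alpha_i)_a\ge\sqrt{2t\log N}+1$.

The sphere is connected because $d\ge2$, so the first property gives the connectivity claim.

Condition on data with these properties, leaving only the observation pattern random. Fix $i,i'$ as in the lemma. Let $\mathcal C$ be the set of other columns of their cluster with coefficients within $\delta$ of $\alpha_i$. Let $\mathcal R$ be all rows for the coincidence test, and the rows in the third property for the exceedance test. In a row $a\in\mathcal R$, the entries in $\mathcal C\cup\{i,i'\}$ lie within $2\delta\log N$ of $(U_{\ell_i}\alpha_i)_a$. Hence any two of them pass.

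Give each non-root vertex of $J$ its own set of $N_0=N^{\kappa_0-o(1)}$ columns of $\mathcal C$. Give each edge its own set of $n_0=nN^{-t-o(1)}$ rows of $\mathcal R$. The expected number of copies that respect these sets is
$$\mu_0=N_0^{v(J)}(n_0\rho^2)^{|J|}=N^{\kappa_0v(J)-b|J|-o(1)}.\tag{4}$$
Janson's inequality [JŁR00, Ch. 2] bounds the probability that there is no such copy by $\exp(-\mu_0^2/(2\bar\Delta))$. Here $\bar\Delta$ is the expected number of ordered pairs of copies, possibly equal, that share an entry.

Consider pairs that agree on exactly a set $V'$ of non-root vertices and on the rows of a nonempty set $E'$ of edges. They contribute at most
$$\mu_0^2\,N_0^{-|V'|}\prod_{f\in E'}(n_0\rho^{w_f})^{-1},$$
where $w_f$ counts the ends of $f$ that are roots or lie in $V'$. We have $n_0\rho\ge N^{(1-b-t)/2-o(1)}$ and $b+t\le b+\beta<1$. So each edge with $w_f\le1$ gives a negative power of $N$. The edges with $w_f=2$, if there are any, give a negative power together with $N_0^{-|V'|}$, by Lemma 2.1(1). Thus $\bar\Delta\le\mu_0^2N^{-\Omega(1)}$, and a union bound over $(i,i')$ finishes the proof. □

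*Proof of Lemma 2.4* Let $R_u$ indicate that position $u$ is revealed, and put
$$\psi=\sum_{|H|\le D}\Delta_H\prod_{u\in H}\frac{R_u-\rho}{1-\rho}.$$
The estimators in question are spanned by the functions $\hat x=\phi(Y_G)\prod_{u\in G}R_u$ with $|G|\le D$. For such a function, independence and Möbius inversion give
$$\mathbb E[\hat x\psi]=\rho^{|G|}\,\mathbb E\Big[\phi(Y_G)\sum_{H\subseteq G}\Delta_H\Big]=\rho^{|G|}\,\mathbb E[\phi(Y_G)x]=\mathbb E[\hat xx].$$
Hence every estimator in the class has $\mathbb E(\hat x-x)^2\ge\mathbb Ex^2-\mathbb E\psi^2$. The terms of $\psi$ are orthogonal, so $\mathbb E\psi^2=\sum_{|H|\le D}(\rho/(1-\rho))^{|H|}\mathbb E\Delta_H^2$. The empty set contributes $(\mathbb Ex)^2$. □

*Proof of Lemma 2.5* It suffices to find a position of $H$ whose inclusion never changes $\mathbb E[x\mid Y_F]$.

An entry that is alone in its row is standard Gaussian, independent of $x$ and of the other entries in $H$. Likewise, a component that meets neither column 1 nor column 2 is independent of $x$ and of the other components.

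It remains to treat the case where columns 1 and 2 do not lie in a common component. Apply a uniform permutation of $[L]$ to the labels in the component of column 1, or to $\ell_1$ alone if $H$ misses that column. This preserves the joint law of the labels and $Y_H$. So $x$ is independent of $Y_H$. □

*Proof of Lemma 2.6* One entry of an edge carries no information without the other. Consequently $\Delta_H$ is a signed sum, over sets $F'$ of positions in heavy rows, of
$$\sum_{S\subseteq E}(-1)^{|E\setminus S|}\,\mathbb E[x\mid Y_{F'},y_S].\tag{5}$$
Fix $F'$ and the data. The posterior $p_S(\pi)=\mathbb P(\Pi=\pi\mid Y_{F'},y_S)$ is proportional to
$$w_S(\pi)=\mathbb E\Big[\mathbf 1\{\Pi=\pi\}\prod_{f\in S\cap M(\pi)}\Lambda_{r_f}(y_f)\ \Big|\ Y_{F'}\Big],$$
where the $y_f$ are held fixed. This weight depends on $S$ only through $S\cap M(\pi)$.

We sample all these posteriors together by the standard coupling with exponential clocks (see [AS19]). Take independent standard exponentials $\xi_\pi$, and let $\pi_S$ minimize $\xi_\pi/w_S(\pi)$. Then $\pi_S$ has law $p_S$. Since $x$ is a function of $\Pi$, expression (5) equals
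$$\mathbb E_\xi\sum_S(-1)^{|E\setminus S|}x(\pi_S).$$

Suppose some edge $f$ lies in no $M(\pi_S)$. Adding or removing $f$ then changes the weight of neither $\pi_S$ nor $\pi_{S\triangle\{f\}}$. Minimizers are almost surely unique, so these two partitions coincide for every $S$, and the alternating sum is zero.

Otherwise there are distinct partitions $\pi_i=\pi_{S_i}$, for $i\le q\le|E|$, such that the sets $M(\pi_i)$ cover $E$. For each $S$, the variable $\min_\pi\xi_\pi/p_S(\pi)$ is standard exponential. So, outside an event of probability $2^{|E|}e^{-\tau}$, we have $\xi_{\pi_i}\le\tau p_{S_i}(\pi_i)$ for all $i$. For a fixed list of distinct partitions, these inequalities hold with probability at most $\prod_i\tau p_{S_i}(\pi_i)$.

Take a union bound and group the partitions by $M(\pi_i)$. Finally, bound the alternating sum by $2^{|E|}$ and sum over the $2^{k-2|E|}$ sets $F'$. □

*Proof of Lemma 2.7* For $y=(y_1,y_2)$, put $y_\pm=\big||y_1|\pm|y_2|\big|/\sqrt2$. Let $\mathcal G=\{y_+\le\tau,\ y_-\ge e^{-\tau}\}$.

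Given the labels and coefficients, $y_1+y_2$ and $y_1-y_2$ are Gaussian with variance at least $1-r_f^2$. By (2), this variance exceeds $e^{-\tau}$ except with probability $Ce^{-\tau/2}$. Gaussian small-ball and tail bounds now give (1).

The formula for the Gaussian density gives
$$\Lambda_r(y)\le\frac1{\sqrt{1-r^2}}\exp\Big(\frac{|r|\,y_+^2}{2(1+|r|)}-\frac{|r|\,y_-^2}{2(1-|r|)}\Big).$$
If $j(r)=j\ge1$, then $1-|r|\le1-r^2\le4^{-j-1}$. Hence $\Lambda_r\le\lambda_{j(r)}$ on $\mathcal G$, where
$$\lambda_0=4e^{y_+^2/4}\mathbf 1_{\mathcal G},\qquad\lambda_j=2^{j+2}e^{y_+^2/4-4^jy_-^2}\mathbf 1_{\mathcal G}\quad(j\ge1).$$
Since $1-r^2\ge\sigma^2/2$, we always have $j(r)\le s\log_2N$. If $j>4\tau$, then $4^jy_-^2\ge2^j$ on $\mathcal G$, and so $\lambda_j\le1$. As $\lambda_0\ge1$ on $\mathcal G$, claim (2) follows.

Under $Q$, the pair $(y_+,y_-)$ has density at most $Ce^{-(y_+^2+y_-^2)/2}$. Therefore $\int\lambda_j\lambda_{j'}\,dQ\le C2^{j+j'}\cdot\tau\cdot2^{-\max\{j,j'\}}$. Taking $j'=0$ also bounds $\int\lambda_j\,dQ$. □

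*Proof of Lemma 2.8* Let $\pi$ satisfy $S\subseteq M(\pi)\subseteq S\cup S'$. Let $\pi'$ be the finest partition that keeps together

- the ends of each edge in $M(\pi)\cap S'$, and
- any two columns that share both a heavy row and a block of $\pi$.

Let $\pi''$ arise from $\pi'$ by merging along $S$. It refines $\pi$. Writing $|\pi|$ for the number of blocks, put $u=|\pi''|-|\pi|$.

Every block of $\pi'$ lies within one vertex of $\Gamma$. So a forest of $\Gamma$ is also a forest on the blocks of $\pi'$, and $|\pi'|-|\pi''|\ge\operatorname{rk}\Gamma$. Since $\mathbb P(\Pi=\pi)=L(L-1)\cdots(L-|\pi|+1)/L^v$ and $v\le L/2$,
$$\mathbb P(\Pi=\pi)\le(2/L)^{\operatorname{rk}\Gamma+u}\,\mathbb P(\Pi=\pi').\tag{6}$$

Given the coefficients $\alpha$, passing from $\pi$ to $\pi'$ leaves the law of each heavy row unchanged. It changes only the laws of some edges in $S$, which become $Q$. So the density of the law of $Y_F$ given $(\pi,\alpha)$, relative to its law given $(\pi',\alpha)$, is at most $\prod_{f\in S}\max\{1,\Lambda_{r_f}(y_f)\}$.

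Now apply an independent Haar orthogonal matrix to the coefficients in each block of $\pi'$. This preserves the prior of $\alpha$ and the law of $Y_F$ given $(\pi',\alpha)$. We may therefore replace the density by its average over these rotations. Expand the product by Lemma 2.7(2). For each $\mathbf j$, take the forest $T$ of $\Gamma$ that (K) gives for the level sets of $\mathbf j$. Removing leaves and using (2), the rotations satisfy $j(r_f)\ge j_f$ for all $f\in S$ with probability at most
$$\prod_{f\in T}C2^{-(d-1)j_f}\le C^k\prod_{m\ge1}2^{-(d-1)\operatorname{rk}\{f:\,j_f\ge m\}}.$$
On $\mathcal E$, the averaged density is thus at most $C^kL^{\operatorname{rk}\Gamma}A_\Gamma$, uniformly in $\alpha$. Integrating over $\alpha$, and using (6) and Bayes' rule, we obtain
$$\mathbb P(\Pi=\pi\mid Y_F)\le(2/L)^u\,C^kA_\Gamma\,\mathbb P(\Pi=\pi'\mid Y_F).$$
A given pair $(\pi',u)$ arises from at most $v^{2u}$ partitions $\pi$, and $\sum_u(2v^2/L)^u\le2$. Summing over $\pi$ proves the first claim.

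For the second claim, omit the heavy rows from the data and take $\pi'$ to be the partition into singletons. Under $\pi'$, the edges have law $Q^E$. The same rotation argument, inequality (6) and the same summation give the density bound. □

*Proof of Lemma 2.9* Put $\nu=\log_2N$ and $h(F)=|F|-(d-1)\operatorname{rk}F$. The function $h$ is supermodular. Expand $A_\Gamma$, fix one index $\mathbf j$, and let $G_m=\{f:j_f\ge m\}$.

*Choosing what to contract.* Let $B_m$ maximize $h$ over subsets of $G_m$, and have the largest size among the maximizers. Then
$$h(B_m\cup B_{m+1})\ge h(B_m)+h(B_{m+1})-h(B_m\cap B_{m+1})\ge h(B_m),$$
so $B_{m+1}\subseteq B_m$. We use $A^*_\Gamma\le A_{\Gamma/B_\theta}$, where $\theta\in\{1,\dots,j_*+1\}$ will be chosen according to $\mathbf j$.

Expand $A_{\Gamma/B_\theta}$ with index $\mathbf j'$ and level sets $G'_m$. The rank of $F$ in $\Gamma/B_\theta$ is $\operatorname{rk}(F\cup B_\theta)-\operatorname{rk}B_\theta$. Also $\sum_{f\notin B_\theta}\min\{j_f,j'_f\}=\sum_m|G_m\cap G'_m|$. By Lemma 2.7(3), the integral of the $(\mathbf j,\mathbf j')$ term is at most
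$$(C\tau)^{|\Gamma|}L^{-2\operatorname{rk}\Gamma+\operatorname{rk}B_\theta}\prod_{m\ge1}2^{-(d-1)\operatorname{rk}G_m}\;2^{h((G_m\cap G'_m)\cup B_\theta)-h(B_\theta)}.\tag{7}$$
For $m\le\theta$, the set $(G_m\cap G'_m)\cup B_\theta$ lies in $G_m$, so the last exponent is at most $h(B_m)-h(B_\theta)$. For $m>\theta$, it lies in $G_\theta$, so that exponent is at most zero. Moreover $\operatorname{rk}G_m\ge\operatorname{rk}B_m$.

*Charging the edges.* Take a spanning forest $T$ of $\Gamma$ from (K) for the sets $B_m$. Put
$$\eta_f=\nu^{-1}\#\{m:f\in B_m\}\in[0,s],\qquad I_f=\mathbf 1\{f\notin B_\theta\}=\mathbf 1\{\theta>\nu\eta_f\}.$$
Since $L\ge N^{1-\kappa}$, expression (7) is at most $(C\tau)^{|\Gamma|}N^{X(\theta)}$, where
$$X(\theta)=\sum_{f\in\Gamma}\eta_fI_f-\sum_{f\in T}\big(1-\kappa+(d-1)\eta_f\big)(1+I_f).$$
This does not depend on $\mathbf j'$.

Draw $\theta$ at random with $\mathbb P(\theta>m)=\min\{1,\varepsilon^*\nu/m\}$ for $1\le m\le j_*$. Then $\mathbb EI_f=1$ if $\eta_f\le\varepsilon^*$, and $\mathbb EI_f=\varepsilon^*/\eta_f$ otherwise. We bound the expected contribution of an edge $f$ with $\eta_f=\eta$.

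- If $f\notin T$, the contribution is at most $\varepsilon^*$.
- If $f\in T$ and $\eta\le\varepsilon^*$, it is $\eta-2(1-\kappa)-2(d-1)\eta$. This is at most $2\kappa-2\le\varepsilon^*-1$.
- If $f\in T$ and $\eta>\varepsilon^*$, it is $\varepsilon^*-(1-\kappa+(d-1)\eta)(1+\varepsilon^*/\eta)$. This is at most $\varepsilon^*-1$, because $\varepsilon^*\ge g(\eta)$.

So some $\theta$ has $X(\theta)\le\varepsilon^*|\Gamma|-\operatorname{rk}\Gamma$. There are at most $(4\tau+1)^{2|\Gamma|}$ pairs $(\mathbf j,\mathbf j')$, and the lemma follows. □

*Proof of Theorem 1.2(b)* Use the notation and the reduced rate of Sect. 2.1. Let $W$ count the copies of $J$ at $(1,2)$, and put $\mu=N^{\kappa_0v(J)-b|J|}$. With probability $N^{\kappa_0-1-o(1)}$, columns 1 and 2 have equal labels and coefficients within $\delta$. Hence (4) gives $\mathbb E[xW]\ge N^{\kappa_0-1-o(1)}\mu$.

To bound $\mathbb EW^2$, consider the union $\tilde J$ of two copies. We identify two edges when they use the same row and the same columns. There are boundedly many overlap types.

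Two distinct edges in one row require at least three observed entries there. Choosing and observing such a row costs at most $n\rho^3\le N^{-2}\le N^{-2(b+\beta)}$. Drop the tests on these edges and apply Lemma 2.2 to the rest. Each type then contributes at most
$$\max_{F\subseteq\tilde J}N^{v(\tilde J)-(b+\beta)|\tilde J|+\varphi(F)+o(1)}.$$
The function $\varphi$ is supermodular. By Lemma 2.1(3), adding one of the subgraphs $J_0$ to $F$ cannot decrease it. So the maximum is attained at $F=\tilde J$, which has rank $v(\tilde J)+1$. The exponent is then $\kappa_0v(\tilde J)-b|\tilde J|+\kappa_0-1+o(1)$.

Applying Lemma 2.1(1) to the common edges gives $\mathbb EW^2\le N^{\kappa_0-1+o(1)}\mu^2$. The same calculation for one copy gives $\mathbb EW\le N^{\kappa_0-1+o(1)}\mu$. Since $\mathbb Ex=1/L$, we conclude that
$$\mathrm{Cov}(x,W)^2/\mathrm{Var}(W)\ge N^{\kappa_0-1-o(1)}.$$
The left side is the gain of the best affine function of $W$. Averaging $W$ over the random discarding preserves the covariance and cannot increase the variance. The result has coordinate degree at most $2|J|$. □

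*Proof of Proposition 1.1* Normalize the entries as in Sect. 2.2. Let $\phi(y)=\pm1$ according as $|y|$ is above or below its median. This function is even, has mean zero and has a nonzero second Hermite coefficient. By Mehler's formula, a Gaussian pair with correlation $r$ has $\mathbb E\phi(y)\phi(y')\ge r^2/C$, and the expectation is zero when $r=0$.

Score a partition by summing $\phi(y)\phi(y')$ over rows that have exactly two observed entries, both in the same part. Maximize the score over partitions whose parts have size at most $K+K^{2/3}$. With probability tending to one, the true partition is among them.

Given the labels and coefficients, each score is a sum of independent bounded terms with total variance at most $N^{1-\varepsilon}K$. Apply Bernstein's inequality and a union bound over at most $N^N$ partitions. With probability tending to one, all scores are within
$$O\big(N\sqrt{N^{-\varepsilon}K\log N}+N\log N\big)=o(N^{1-\varepsilon}K)$$
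of their means.

Each pair of columns is the only observed pair in $(1-o(1))N^{-\varepsilon}$ rows on average. Hence the true pairs that the maximizer separates have total squared correlation $o(NK)$. The expected number of true pairs with $|r|\le\xi$ is $O(\xi NK)$. Letting $\xi\to0$ slowly shows that only $o(NK)$ true pairs are separated. The bound on the part sizes then leaves room for only $o(NK)$ false pairs. □

## 4 Concluding Remarks

In the random model studied here, whether $n^{-1/2}$ is a barrier depends on the precision of the data. With polynomially small noise, it can be passed in polynomial time for every polynomial cluster size. With unit noise and at least $\sqrt N$ subspaces, estimators of low coordinate degree cannot pass it by any power of $N$, under the assumptions of Theorem 1.2.

The algorithm is a theoretical one: the degree of its running time grows as $\varepsilon$ approaches $\varepsilon^*$. Unlike the guarantees in [SI20], ours require random subspaces and polynomially large clusters. They also use the normalization $\|\alpha_i\|=1$, since the $d-1$ in the exponent is the dimension of that sphere.

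Two questions remain open. First, we have no matching lower bound for $N\le n<N^4$. In part of that range, rows with several observed entries from one cluster may give useful exact linear relations. Second, Theorem 1.2(a) is evidence of computational hardness and not a proof of it. A reduction from a standard average-case assumption that attains $\varepsilon^*$ would strengthen it.
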